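\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsfonts,amsmath,amssymb,enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}

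\title{Exponential SQ Lower Bounds for PAC Learning\\
Positive ReLU Networks under Log-Concave Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study PAC learning of bias-free one-hidden-layer ReLU networks on $\R^d$ with $k$ hidden units and positive coefficients. Under Gaussian marginals, this class was recently shown to be learnable in time $\poly(d,k,1/\eps)$. We prove that no Statistical Query (SQ) algorithm extends this result to isotropic log-concave marginals: the SQ complexity is at least $2^{\min(d,k,1/\eps)^{\Omega(1)}}$. The bound applies to arbitrary statistical queries, not only correlational ones, and holds with exact labels. The unknown marginal can be taken to be symmetric, to share polynomially many moments with the standard Gaussian, and to have a potential whose Hessian is $(1\pm o(1))I$ everywhere. The weight vectors can be taken to be linearly independent and pairwise almost orthogonal, and the coefficients almost equal. Diakonikolas, Kane, Kontonis and Zarifis asked whether positive networks can be learned in time polynomial in $k$, and whether the Gaussian assumption can be weakened. Our result shows that an SQ algorithm polynomial in $k$ cannot handle even this mild weakening.
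\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Many provable learning algorithms for neural networks assume Gaussian inputs. The assumption is often read as a convenient substitute for more general properties, such as concentration and anti-concentration. For halfspaces and single neurons this reading has been largely correct, and many Gaussian results now hold for all isotropic log-concave distributions. In this work we ask whether the same is true of the following basic class of networks.

\begin{definition}[Positive one-hidden-layer ReLU networks]
Let $\phi(t)=\max\{0,t\}$. The class $\mathcal C_k^+$ consists of the functions $f(\bx)=\sum_i\alpha_i\phi(\dotp{\bw^{(i)}}{\bx})$ on $\R^d$ with at most $k$ terms, where the $\bw^{(i)}$ are unit vectors and every $\alpha_i$ is positive.
\end{definition}

Diakonikolas, Kane, Kontonis and Zarifis~\cite{DKKZ20} showed that positivity matters under the Gaussian distribution. They learned $\mathcal C_k^+$ in time $\poly(d/\eps)+(k/\eps)^{O(k^2)}$, and they proved a correlational SQ lower bound of $d^{\Omega(k)}$ for coefficients of both signs. They left two questions: whether the dependence on $k$ can be made polynomial, and whether the distributional assumption can be relaxed.

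The first question has been settled. After progress in~\cite{DK20,DK25}, fully polynomial algorithms for Gaussian marginals were given by Diakonikolas, Diakonikolas, Wang and Zarifis~\cite{DDWZ26} and by Zheng~\cite{Zhe26}. Both rely on exact Hermite identities and on Gaussian localization, and~\cite{Zhe26} again raises the question of non-Gaussian inputs. This leads to the following problem.
\begin{quote}
\emph{Is $\mathcal C_k^+$ learnable in polynomial time under every isotropic log-concave distribution?}
\end{quote}

There are reasons to expect a positive answer. The usual hard networks owe their hardness to cancellation between units of opposite signs. A function in $\mathcal C_k^+$ is convex and homogeneous, and no such cancellation is available. Moreover, an isotropic log-concave distribution has no linear form that stays away from zero and could serve as a bias.

\subsection{Our Results}

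We show that the answer is negative in the SQ model, by an exponential margin. We use the learning model of~\cite{DKKZ20}, with the marginal ranging over a family.

\begin{definition}[PAC learning over a family of marginals]\label{def:pac}
An unknown distribution $\D$ from a given family and an unknown $f\in\mathcal C_k^+$ generate examples $(\bx,y)$, where $\bx\sim\D$ and $y=f(\bx)+\xi$. The noise $\xi$ is independent of $\bx$, with mean zero and variance $\sigma^2\ge0$. With probability at least $2/3$, the learner must output a function $h$, of any form, such that
$\E_{\D}[(h-f)^2]\le\eps^2(\E_\D[f^2]+\sigma^2)$.
\end{definition}

An \emph{SQ algorithm}~\cite{Kea98} accesses the examples only through queries. It adaptively submits Borel functions $q:\R^d\times\R\to[-1,1]$, and for each one it receives a number within $\tau$ of $\E[q(\bx,y)]$. The parameter $\tau$ is the \emph{tolerance}. Queries may depend on the label in any way, and may also ignore it in order to study the marginal.

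\begin{theorem}[SQ Lower Bound for $\mathcal C_k^+$]\label{thm:inf}
There is a constant $c>0$ such that the following holds for all sufficiently large $k$ and all $d\ge k$. Any SQ algorithm that learns $\mathcal C_k^+$ to error $\eps=k^{-1/2}$ under isotropic log-concave marginals on $\R^d$ needs either more than $2^{k^c}$ queries or tolerance below $2^{-k^c}$. This is true with exact labels, and even if the marginal is promised to have a density $e^{-V}$ with
\[
(1-k^{-c})I\preceq\nabla^2V(\bx)\preceq(1+k^{-c})I\qquad\text{for all }\bx\in\R^d .
\]
\end{theorem}

For general parameters, applying the theorem with $\min(d,k,\lfloor\eps^{-2}\rfloor)$ in place of $k$ gives the bound in the abstract. When $\nabla^2V=I$, the problem has a fully polynomial algorithm~\cite{DDWZ26,Zhe26}. Thus a vanishing perturbation of the Hessian already makes it exponentially hard for SQ algorithms. For $d=k$, exhaustive search over a net of networks takes $2^{\widetilde O(k^2)}$ queries, so the bound is optimal up to the value of $c$.

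The detailed statement, Theorem~\ref{thm:sq}, says more. The hard marginals are symmetric, and all their moments of degree at most $k^c$ are exactly Gaussian. The hard networks have almost equal coefficients, and their weight matrix has smallest singular value $1-o(1)$ and condition number $O(\sqrt k)$. Under Gaussian marginals, networks with such weight matrices were already covered by parameter estimation algorithms~\cite{GLM18,BJW19}. The lower bound also holds for any fixed noise distribution with $\sigma\le1$.

Two limitations should be stated. First, the learner knows the family of marginals but not the particular member, and we prove nothing for a single known log-concave distribution. Second, $\eps$ tends to zero. This is unavoidable, because polynomial regression reaches any constant error in polynomial time under the marginals of Theorem~\ref{thm:inf}.

\subsection{Our Techniques}

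The input is split as $\bx=(\ba,\bz)$, where $\bz\in\R^n$ and $\ba$ has many more coordinates. The secret is essentially a rotation of $\bz$.

We begin by simulating biases. If $a_1,\dots,a_m$ are independent with an even density $\nu$, then $\frac1m\sum_j\phi(a_j+t)$ is close to a fixed function of $t$ whose second derivative is $\nu(t)$. We take $\nu$ to be the Gaussian density with a faint, rapid oscillation, and we set $t=\delta\dotp{\bu}{\bz}$ for a small $\delta$. The result is approximately a quartic polynomial in $t$ plus a high-frequency cosine. The quartic would reveal $\bu$. We therefore add units along the other vectors of a spherical design containing $\bu$, which makes the sum of the quartics rotation invariant. This gives
\[
f(\bx)\approx\bar f(\bx)+A\big(\cos(n^2\dotp{\bu}{\bz})+s(\bx)\big),
\]
where $\bar f$ does not depend on the secret and $s$ is a small error.

The main difficulty is that $s$ is only polynomially small. It contains the sampling error of the $a_j$ and the higher Taylor terms, and an SQ algorithm can exploit signals of that size. We cancel this signal by changing the marginal. Multiplying the density by $1+g$, for a small oscillating function $g$, shifts the distribution of the cosine. We choose $g$ so that the shift compensates for $s$. More precisely, many powers of $\cos(n^2\dotp{\bu}{\bz})+s$ become \emph{exactly} uncorrelated with all low-degree polynomials in $\bz$, for every value of $\ba$. The function $s$ inherits the kinks of the ReLUs, whereas log-concavity requires a pointwise bound on $\nabla^2g$. We reconcile the two with a smoothing operator that is bounded on $L_\infty$ and preserves low-degree Hermite coefficients.

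Matching moments does not by itself give a lower bound here. The network uses all of $\R^n$, and a function of high Hermite degree can be radial, so rotating it may hide nothing. We show that the relevant functions are close to sums of $2^{o(n)}$ functions that each depend on only $O(n^{2/3})$ directions. The subspace correlation bound of~\cite{DKKZ20} applies to each of these.

Finally, we handle exact labels by adding up many independent copies of the construction and expanding a query as a Fourier series in the label. Moment matching controls the low frequencies. At each higher frequency, isoperimetry shows that one copy loses an inverse polynomial fraction of the signal, and the losses multiply over the copies.

\subsection{Related Work}

Under Gaussian marginals, positive networks are studied in~\cite{DKKZ20,DK20,DK25,DDWZ26,Zhe26}. For coefficients of both signs, algorithms appear in~\cite{CKM21,DK24}, correlational SQ lower bounds in~\cite{DKKZ20,GGJKK20}, and cryptographic hardness with label noise in~\cite{LZZ24}. Beyond the Gaussian, the tensor method of~\cite{JSA15} learns non-degenerate networks when the score functions of the marginal are known, and~\cite{DKM26} studies robust learning of multi-index models under log-concave marginals.

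The closest lower bound that we know under log-concave marginals is due to Song, Vempala, Wilmes and Xie~\cite{SVWX17}; see also~\cite{Sha18}. The use of a periodic function of a hidden direction as a hard target comes from these works. Their networks need biases and coefficients of both signs, and they are already hard under the Gaussian. For positive coefficients,~\cite{GKMR21} proves NP-hardness of training on arbitrary data sets. We know of no published super-polynomial lower bound for $\mathcal C_k^+$ under isotropic log-concave marginals.

Hiding a moment-matching distribution by a random rotation is the method of~\cite{DKS17}, and our Lemma~\ref{lem:subspace} is a higher-dimensional form of the correlation lemma of~\cite{DKKZ20}. Exact real labels are a known obstacle for general SQ lower bounds. Vempala and Wilmes~\cite{VW19} observed that a finite family of functions that disagree almost everywhere can be learned with logarithmically many queries. The work~\cite{CGKM22} avoids this obstacle for Gaussian networks with two hidden layers. We avoid it by using a continuous family.

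\section{Preliminaries}

\noindent{\bf Notation.}
We write $\gamma$ for the density of $\normal(0,1)$ and $\|\cdot\|$ for the Euclidean norm or the norm of a linear operator. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute. Throughout, $n$ is a sufficiently large power of $4$.

The operator $\Pi$ is the orthogonal projection, in Gaussian $L_2$, onto polynomials of degree at most $n$. For $|\rho|<1$, the Ornstein--Uhlenbeck operator is
$U_\rho b(\bz)=\E_{\bz'\sim\normal(0,I)}[b(\rho\bz+\sqrt{1-\rho^2}\,\bz')]$.
It multiplies the Hermite part of degree $j$ by $\rho^j$. When applied to a function of $(\ba,\bz)$, these operators act on $\bz$ for each fixed $\ba$.

We use three known facts.

\begin{fact}[Strongly log-concave measures~\cite{BL96,Led01}]\label{fct:slc}
Let $\pi$ be a probability measure with density $e^{-V}$, where $\nabla^2V\succeq I/2$, and let $W$ be $\Lambda$-Lipschitz. Then $\pi(|W-\E_\pi W|>t)\le2e^{-t^2/(4\Lambda^2)}$. Moreover, if $\Gamma$ is the standard Gaussian distribution function, then for $t<t'$,
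\[
\Gamma^{-1}\big(\pi(W\le t')\big)\ge\Gamma^{-1}\big(\pi(W\le t)\big)+\frac{t'-t}{\sqrt2\,\Lambda}.
\]
\end{fact}

\begin{fact}[Chebyshev and Markov inequalities~\cite{Riv90}]\label{fct:cheb}
Let $T_j$ be the Chebyshev polynomial, so that $T_j(\cos t)=\cos jt$. Let $p$ have degree at most $j$. For $|t|\le1+\kappa$ with $\kappa\geq0$, we have $|p(t)|\le e^{j\sqrt{2\kappa}}\max_{[-1,1]}|p|$. On any interval of length at least $2$, we have $\max|p'|\le j^2\max|p|$.
\end{fact}

\begin{fact}[Kerdock design; see Appendix~\ref{app:construction}]\label{fct:design}
Let $N=n(n+2)$. There are unit vectors $\bu_1,\dots,\bu_N\in\R^n$ with $\sum_l\bu_l=0$ such that $\sum_l\dotp{\bu_l}{\bz}^2$ and $\sum_l\dotp{\bu_l}{\bz}^4$ depend only on $\|\bz\|$.
\end{fact}

\section{Construction of the Hard Instance}\label{sec:construction}

In this section we construct one block of the hard instance, consisting of a network $f$ and a marginal $p_0(1+g)$. The main result is Proposition~\ref{prop:marginal}. We fix the following parameters, which we have not tried to optimize:
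\begin{gather*}
m=n^{300},\qquad\delta=n^{-18},\qquad\omega=n^{20},\qquad\eta=n^{-42},\qquad\iota=4^{-n},\qquad J=\lfloor n^{1/3}\rfloor,\\
A=\frac{2\gamma(0)\eta}{N\omega^2}=\Theta(n^{-84}).
\end{gather*}

Our basic tool is a signed combination of Ornstein--Uhlenbeck operators, obtained by classical polynomial extrapolation. The proof is in Appendix~\ref{app:construction}.

\begin{lemma}[Smoothing Operator]\label{lem:K}
In every dimension there is a linear operator $K$, mapping bounded continuous functions to smooth functions with bounded derivatives, with the following properties.
\begin{enumerate}[label=(K\arabic*)]
\item $\Pi K=\Pi$ and $K1=1$.
\item $\|\partial_\bv^iKb\|_\infty=O(n^i)\|b\|_\infty$ for unit $\bv$ and $i=0,1,2$.
\item If $\|\bw\|\ge n^2$, then $\|K[\cos\dotp{\bw}{\cdot}\,Kb]\|_\infty=O(e^{-n^2/4})\|b\|_\infty$.
\item If $|b(\bz)|\le M+\sum_lM_l(\dotp{\bv_l}{\bz})$, with unit vectors $\bv_l$, a constant $M\geq0$ and functions $M_l\ge0$, then $\|Kb\|_\infty=O(M+n\sum_l\int_\R M_l)$.
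\item $K$ commutes with the reflection $\bz\mapsto-\bz$. If $b$ depends only on the projection of $\bz$ to a subspace, then so does $Kb$.
\end{enumerate}
\end{lemma}

\subsection{The Network}

Using $K$ in dimension one, define
\[
\nu(t)=\gamma(t)\big(1-\eta\cos\omega t+\eta K[\cos(\omega\,\cdot)](t)\big).
\]
By (K2), the function $\nu/\gamma-1$ and its first two derivatives are $O(\eta\omega^2)=O(n^{-2})$. Hence $\nu>0$ and $(-\log\nu)''=1+O(n^{-2})$. By (K1) and (K5), $\nu$ is an even probability density whose first $n$ moments are Gaussian.

A block has coordinates $\bx=(\ba,\bz)$, where $\ba=(a_{lj})_{l\in[N],j\in[m]}$ and $\bz\in\R^n$. Its dimension is $d_0=Nm+n$. Let $p_0$ be the product distribution in which $a_{11},\dots,a_{1m}$ have density $\nu$ and all other coordinates are standard Gaussian. We also write $p_0$ for its density. Put
\[
t_l=\delta\dotp{\bu_l}{\bz},\qquad\beta=\omega t_1=n^2\dotp{\bu_1}{\bz},\qquad\ell(\ba)=\frac1{Nm}\sum_{l,j}a_{lj}.
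\]
The network of the block is
\begin{equation}\label{eq:f}
f(\bx)=\frac2{Nm}\sum_{l,j}\phi(a_{lj}+t_l)=\ell(\ba)+\frac1{Nm}\sum_{l,j}|a_{lj}+t_l|,
\end{equation}
where the second equality uses $\sum_l\bu_l=0$.

Let $\Psi(t)=\int|b+t|\gamma(b)\,db$, and let $P$ be its Taylor polynomial of degree $4$ at zero. Since $\Psi$ is even and $\Psi''=2\gamma$, the polynomial $P$ is even and $\Psi(t)=P(t)+O(t^6)$. Define
\[
\bar f(\bx)=\ell(\ba)+\frac1N\sum_lP(t_l).
\]
By Fact~\ref{fct:design}, $\bar f$ is invariant under orthogonal transformations of $\bz$.

We next define a smooth, bounded version of the error $f-\bar f-A\cos\beta$. Let $\varrho(t)=\sqrt{t^2+\iota^2}$. This function is within $\iota$ of $|t|$, and it satisfies $|\varrho'|\le1$, $\varrho''\ge0$ and $\int\varrho''=2$. Fix a smooth, compactly supported $\chi:\R\to[-2,2]$ with $\chi(t)=t$ on $[-1,1]$. Set
\begin{equation}\label{eq:s}
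e_l=\frac1N\Big(\frac1m\sum_j\varrho(a_{lj}+t_l)-P(t_l)\Big)-\one_{l=1}A\cos\beta,\qquad
s_l=n^{-14}\chi\Big(\frac{n^{14}e_l}A\Big),\qquad s=\sum_ls_l .
\end{equation}
Each $s_l$ is an even function of $\bx$ that depends on $\bz$ only through $\dotp{\bu_l}{\bz}$. Also, $\sum_l|s_l|\le3n^{-12}$ everywhere.

\begin{lemma}[Shape of the Network]\label{lem:shape}
There is an event $\G$ with $p_0(\G)\ge1-4^{-n}$ on which
\[
|f-\bar f-A(\cos\beta+s)|\le\iota\qquad\text{and}\qquad1/2\le f\le1 .
\]
\end{lemma}

\begin{proof}
We first show that for $|t|\le1$,
\begin{equation}\label{eq:bias}
\int|b+t|\nu(b)\,db=\Psi(t)+\frac{2\eta}{\omega^2}\big(\gamma(t)\cos\omega t+O(1/\omega)\big).
\end{equation}
The distributional second derivative of $b\mapsto|b+t|\gamma(b)$ is a point mass of size $2\gamma(t)$ at $-t$, plus an integrable function of total variation $O(1)$. Integration by parts gives
\[
\int|b+t|\gamma(b)\cos\omega b\,db=-\omega^{-2}\big(2\gamma(t)\cos\omega t+O(1/\omega)\big).
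\]
The term of $\nu$ containing $K$ contributes $O(\eta e^{-n^2/4})$, by (K3) with $b=1$. This proves~\eqref{eq:bias}.

Let $\G$ be the event that $|\ell(\ba)|\le n/\sqrt m$ and that, for every $l$, we have $|\dotp{\bu_l}{\bz}|\le n$ and $\frac1m\sum_j|a_{lj}+t_l|$ is within $n/\sqrt m$ of its conditional mean given $\bz$. These averages, and $\ell$, are $m^{-1/2}$-Lipschitz in $\ba$. Fact~\ref{fct:slc} therefore gives $p_0(\G^c)=O(Ne^{-n^2/4})\le4^{-n}$.

On $\G$ we have $|t_l|\le n^{-17}$. The conditional mean is $\Psi(t_l)$ for $l\ge2$, and is given by~\eqref{eq:bias} for $l=1$. Hence
\[
\frac{|e_l|}A=O\Big(\frac{t_l^6+n/\sqrt m+\iota}{NA}+t_1^2+\frac1\omega\Big)=O(n^{-20}).
\]
It follows that $As_l=e_l$ on $\G$. The first claim now follows from~\eqref{eq:f} and~\eqref{eq:s}. It also gives $f=\Psi(0)+o(1)=\sqrt{2/\pi}+o(1)$ on $\G$.
\end{proof}

\subsection{The Marginal}

We now change the marginal so as to cancel the effect of $s$. Let $\mu_j=\E[\cos^jX]$, where $X$ is uniform on $[0,2\pi]$.

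\begin{proposition}[Moment-Matching Marginal]\label{prop:marginal}
There is a smooth even function $g:\R^{d_0}\to\R$ such that $|g|$, $\|\nabla g\|$ and $\|\nabla^2g\|$ are $O(n^{-5})$ everywhere, and
\begin{equation}\label{eq:match}
\Pi\big[(1+g)(\cos\beta+s)^j\big]=\mu_j\qquad\text{for every $\ba$ and every $0\le j\le J$}.
\end{equation}
\end{proposition}

\begin{proof}
Put $\psi_j=T_j(\cos\beta+s)$ for $0\le j\le J$. In the Chebyshev expansion of $t^j$, the coefficient of $T_0$ is $\mu_j$. It therefore suffices to arrange that
\begin{equation}\label{eq:cheb}
\Pi[(1+g)\psi_j]=\one_{j=0}\qquad(0\le j\le J).
\end{equation}
By Fact~\ref{fct:cheb}, for $|t|\le1+3n^{-12}$ and $j\le J$ we have
\begin{equation}\label{eq:T}
|T_j(t)|\le2,\qquad|T_j'(t)|\le2J^2,\qquad|T_j''(t)|\le2J^4 .
\end{equation}

\emph{The linear system.}
Let $\mathcal X$ be the Banach space of tuples $b=(b_0,\dots,b_J)$ of bounded continuous functions of $\bz$, with norm $\|b\|=\max_j\|b_j\|_\infty$. Define
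\[
Qb=Kb_0+2\sum_{i=1}^J\cos(i\beta)\,Kb_i .
\]
By (K2), for every unit $\bv\in\R^n$,
\begin{equation}\label{eq:Q}
\|\partial_\bv^iQb\|_\infty=O\big(J(Jn^2)^i\big)\|b\|\qquad(i=0,1,2).
\end{equation}
For fixed $\ba$, define an operator $L$ on $\mathcal X$ and an element $r\in\mathcal X$ by
\[
(Lb)_j=K[\psi_jQb-Kb_j],\qquad r_j=K[\psi_j-\one_{j=0}].
\]
We claim that
\begin{equation}\label{eq:small}
\|L\|\le n^{-10}\qquad\text{and}\qquad\|r\|\le n^{-10}.
\end{equation}
By~\eqref{eq:T}, $|\psi_j-\cos j\beta|=O(J^2n^{-12})$. Replacing $\psi_j$ by $\cos j\beta$ thus changes $L$ and $r$ by $O(J^3n^{-12})=O(n^{-11})$ in norm. Next, expand $\cos(j\beta)Qb$ using the product formula for cosines. The only term of frequency zero is $Kb_j$. Hence $\cos(j\beta)Qb-Kb_j$ is a sum of $O(J)$ terms $\cos(i'\beta)Kb_i$, with $i'$ a nonzero integer. By (K3), its image under $K$ has norm $O(Je^{-n^2/4})\|b\|$. In the same way, $K[\cos j\beta-\one_{j=0}]=O(e^{-n^2/4})$. This proves~\eqref{eq:small}.

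We may therefore define, for each $\ba$,
\begin{equation}\label{eq:g}
b=-(I+L)^{-1}r=-\sum_{i\ge0}(-L)^ir,\qquad g(\ba,\cdot)=Qb .
\end{equation}
Then $\|b\|\le2n^{-10}$. Apply $\Pi$ to the $j$-th component of $b+Lb+r=0$. By (K1), this gives
\[
\Pi b_j+\Pi[\psi_jg]-\Pi b_j+\Pi\psi_j-\one_{j=0}=0,
\]
which is~\eqref{eq:cheb}. The system is invariant under $(\ba,\bz)\mapsto(-\ba,-\bz)$ and has a unique solution, so $g$ is even.

\emph{Derivatives.}
Every partial derivative of $s$ with respect to $\ba$, of any order, is bounded on $\R^{d_0}$. Consequently $L$, $r$ and $b$ are smooth in $\ba$ as Banach-space-valued maps, and $g$ is smooth. Fix a unit direction $\bv\in\R^{Nm}$ in the $\ba$-coordinates. From~\eqref{eq:s},
\[
|\partial_\bv e_l|\le\frac1{N\sqrt m},\qquad
\partial_\bv^2e_l=\frac1{Nm}\sum_jv_{lj}^2\,\varrho''(a_{lj}+\delta\dotp{\bu_l}{\bz}).
\]
The second derivative is very large near a kink. However, it is a nonnegative function of $\dotp{\bu_l}{\bz}$ whose integral over $\R$ is at most $2/(Nm\delta)$. The chain rule gives
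\[
|\partial_\bv s|=O\Big(\frac1{A\sqrt m}\Big)=O(n^{-66}),\qquad
|\partial_\bv^2s|=O\Big(\frac{n^{14}}{A^2m}+\frac1A\sum_l\partial_\bv^2e_l\Big).
\]
Here $n^{14}/(A^2m)=O(n^{-118})$ and $1/(Am\delta)=O(n^{-198})$. Together with~\eqref{eq:T}, this shows that
\[
|\partial_\bv\psi_j|\le n^{-60},\qquad
|\partial_\bv^2\psi_j|\le n^{-60}+\sum_lM_l(\dotp{\bu_l}{\bz}),
\]
for nonnegative functions $M_l$, depending on $\ba$ and $\bv$, with $\sum_l\int M_l\le n^{-60}$.

For $i=1,2$ and $b'\in\mathcal X$, we have $((\partial^i_\bv L)b')_j=K[(\partial^i_\bv\psi_j)Qb']$ and $\partial^i_\bv r_j=K[\partial^i_\bv\psi_j]$. By (K4) and~\eqref{eq:Q}, both $\partial_\bv^iL$ and $\partial_\bv^ir$ have norm $O(Jn^{-59})\le n^{-10}$. Differentiating $(I+L)b=-r$ twice now gives $\|\partial_\bv b\|,\|\partial_\bv^2b\|=O(n^{-10})$.

The operator $Q$ does not depend on $\ba$. By~\eqref{eq:Q}, applying it and taking up to two derivatives in $\bz$ costs a factor $O(J^3n^4)=O(n^5)$. Thus $g$, its gradient, and the $\ba\ba$, $\ba\bz$ and $\bz\bz$ blocks of its Hessian all have norm $O(n^{-5})$.
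\end{proof}

The case $j=0$ of~\eqref{eq:match} says that $\Pi g=0$. Hence $p=p_0(1+g)$ is an even probability density with the same moments as $p_0$ up to degree $n$. These are the moments of $\normal(0,I)$, so in particular $p$ is isotropic. Our bounds on $\nu$ and $g$ give
\begin{equation}\label{eq:hessian}
\|\nabla^2(-\log p)-I\|=O(n^{-2})\qquad\text{everywhere.}
\end{equation}

\section{Statistical Query Lower Bound}\label{sec:sq}

We prove the following stronger form of Theorem~\ref{thm:inf}.

\begin{theorem}[SQ Lower Bound with Exact Labels]\label{thm:sq}
Let $c=1/1200$, let $k$ be sufficiently large, and let $d\ge k$. There is a distribution over pairs $(\D,F)$ such that every pair has the following properties.
\begin{enumerate}
\item $\D$ is a symmetric distribution on $\R^d$ with a smooth density $e^{-V}$, where $\|\nabla^2V-I\|\le k^{-c}$ everywhere. Its moments of degree at most $k^c$ equal those of $\normal(0,I)$.
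\item $F\in\mathcal C_k^+$ and $\E_\D[F^2]\le9$. The coefficients of $F$ are within a factor $1+k^{-c}$ of one another. The Gram matrix of its unit weight vectors is at least $(1-k^{-c})I$, and its off-diagonal entries are at most $k^{-c}$ in absolute value.
\end{enumerate}
Moreover, there is an oracle of tolerance $2^{-k^c}$ for the law of $(\bx,F(\bx))$ with the following property. For every SQ algorithm that makes at most $2^{k^c}$ queries, the output $h$ satisfies $\E_\D[(h-F)^2]>10/k$ with probability at least $1-2^{-k^c}$ over the pair and the algorithm's randomness.
\end{theorem}

Theorem~\ref{thm:inf} follows because $\eps^2(\E_\D[F^2]+\sigma^2)\le10/k$ when $\eps=k^{-1/2}$ and $\sigma\le1$. Noisy labels are covered as well, since a query $q$ on noisy labels is the query $\E_\xi[q(\bx,y+\xi)]$ on exact labels.

\paragraph{The hard family.}
The secret of a block is $\theta=(R,\zeta)$, where $R$ is a Haar random $n\times n$ orthogonal matrix and $\zeta$ is independent and uniform on $[1,1+\iota]$. For a function $H$ on a block, write $H_R(\ba,\bz)=H(\ba,R\bz)$, and define the event $\G_R$ in the same way. Both $p_0$ and $\bar f$ are unchanged by this operation. Put $Y_\theta=(\zeta f_R-\bar f)/A$. By Lemma~\ref{lem:shape},
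\begin{equation}\label{eq:Y}
|Y_\theta-\cos\beta_R-s_R|\le2\iota/A\le2^{-n}\qquad\text{on }\G_R .
\end{equation}
We use $B=n^{90}$ blocks $\bx_1,\dots,\bx_B$ with independent secrets $\boldsymbol\theta=(\theta_1,\dots,\theta_B)$. The marginal and the target are
\[
\D_{\boldsymbol\theta}=p_{R_1}\times\dots\times p_{R_B},\qquad
F_{\boldsymbol\theta}(\bx)=\frac1B\sum_{i=1}^B\zeta_if_{R_i}(\bx_i).
\]

\subsection{Correlation Bounds for One Block}

In this subsection, inner products and $L_2$-norms of functions are taken under $p_0$. For a complex square-integrable kernel $\Phi_\theta(\bx)$, define
\[
\op\Phi=\sup_{\|q\|_2\le1}\Big(\E_\theta\big|\E_{\bx\sim p_0}[q(\bx)\Phi_\theta(\bx)]\big|^2\Big)^{1/2}.
\]
This is the largest singular value of the associated integral operator. It is at most the $L_2$-norm of the kernel, and it is multiplicative under tensor products. Furthermore,
\begin{equation}\label{eq:four}
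\op\Phi^4\le\E_{\theta,\theta'}|\dotp{\Phi_\theta}{\Phi_{\theta'}}|^2
=\E_{\bx,\bx'}\big|\E_\theta[\Phi_\theta(\bx)\overline{\Phi_\theta(\bx')}]\big|^2,
\end{equation}
since both expectations equal the sum of the fourth powers of the singular values. For a function $H$ on a block, $\op H$ refers to the kernel $H_R$.

The next lemma follows~\cite{DKS17,DKKZ20}. Its proof is in Appendix~\ref{app:sq}.

\begin{lemma}[Hidden Subspace]\label{lem:subspace}
Suppose that $\Pi H=0$ and that $H$ depends on $\bz$ only through its projection to a fixed subspace of dimension at most $n^{3/4}$. Then $\op H\le2^{-\Omega(n)}\|H\|_2$.
\end{lemma}

Our functions depend on all of $\bz$, so we decompose them before applying it.

\begin{lemma}\label{lem:moments}
Let $H^{(j)}=(1+g)(\cos\beta+s)^j-\mu_j$. Then $\op{H^{(j)}}=O(2^{-J})$ for $0\le j\le J$.
\end{lemma}

\begin{proof}
For $S\subseteq[N]$, let $s^S=\sum_{l\in S}s_l$. Define $L^S$ and $r^S$ as in the proof of Proposition~\ref{prop:marginal}, with $s^S$ in place of $s$. The proof of~\eqref{eq:small} used only that $|s|\le3n^{-12}$, so the same bounds hold for $L^S$ and $r^S$. Truncate the series~\eqref{eq:g} and set
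\[
b^S=-\sum_{i=0}^{J-1}(-L^S)^ir^S,\qquad H^S=(1+Qb^S)(\cos\beta+s^S)^j-\mu_j .
\]
Then $|H^S|\le3$ and $|H^{(j)}-H^{[N]}|\le2^{-J}$ everywhere. By (K5), $H^S$ depends on $\bz$ only through its projection to the span of $\bu_1$ and $\{\bu_l:l\in S\}$.

Both $L^S$ and $r^S$ are polynomials of degree at most $J$ in the indicator vector of $S$. Hence $H^S$ is a polynomial of degree at most $D=J^2+J\le2n^{2/3}$ in that vector. Summing the coefficients of its multilinear expansion gives
\[
H^{[N]}=\sum_{|S|\le D}\ \sum_{S'\subseteq S}(-1)^{|S\setminus S'|}H^{S'} .
\]
This sum has at most $(2N+1)^D=2^{o(n)}$ terms. Lemma~\ref{lem:subspace} applies to each $(I-\Pi)H^{S'}$, because $D+1\le n^{3/4}$. Finally, $H^{(j)}=(I-\Pi)H^{(j)}$ by~\eqref{eq:match}. Therefore
$\op{H^{(j)}}\le2^{-J}+2^{o(n)}2^{-\Omega(n)}=O(2^{-J})$.
\end{proof}

Call two secrets $\theta,\theta'$ \emph{separated} if $|\dotp{R^T\bu_1}{R'^T\bu_1}|\le1/2$. By concentration on the sphere, a random $\theta'$ is separated from any fixed $\theta$ except with probability $2e^{-n/8}$.

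\begin{lemma}\label{lem:sep}
If $\theta,\theta'$ are separated and $W=Y_\theta-Y_{\theta'}$, then $p_0(W>1/2)$ and $p_0(W<-1/2)$ are both at least $1/9-o(1)$.
\end{lemma}

\begin{proof}
The pair $(\beta_R,\beta_{R'})$ is Gaussian with covariance at least $(n^4/2)I$. Reduced modulo $2\pi$, its Fourier coefficient at $\mathbf j\in\Z^2$ is at most $e^{-n^4\|\mathbf j\|^2/4}$. Its density is therefore $1+o(1)$ times the uniform density. So with probability $1/9-o(1)$ we have $\cos\beta_R\ge1/2$ and $\cos\beta_{R'}\le-1/2$. By~\eqref{eq:Y}, this implies $W>1/2$ on $\G_R\cap\G_{R'}$. The other bound is symmetric.
\end{proof}

We now pass from moments of the label to its Fourier transform. For $\lambda\in\R$, define
\[
\Phi^\lambda_\theta=(1+g_R)\,\one_{\G_R}\,e^{\mathrm i\lambda Y_\theta},\qquad
\widehat\mu(\lambda)=\E[e^{\mathrm i\lambda\cos X}]=\sum_{j\ge0}\frac{(\mathrm i\lambda)^j\mu_j}{j!} .
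\]

\begin{lemma}[Three Frequency Ranges]\label{lem:freq}
The following bounds hold.
\begin{enumerate}[label=(\alph*)]
\item If $|\lambda|\le4$, then $\op{\Phi^\lambda-\widehat\mu(\lambda)}=O(2^{-J})$.
\item If $|\lambda|\ge4$, then $\op{\Phi^\lambda}\le1-\Omega(A)$.
\item If $|\lambda|\ge2^{10n}$, then $\op{\Phi^\lambda}\le|\lambda|^{-1/16}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By~\eqref{eq:Y} and $p_0(\G^c)\le4^{-n}$, the kernel $\Phi^\lambda-\widehat\mu(\lambda)$ is within $O(2^{-n})$ in $L_2$ of
\[
(1+g_R)e^{\mathrm i\lambda(\cos\beta_R+s_R)}-\widehat\mu(\lambda)=\sum_{j\ge0}\frac{(\mathrm i\lambda)^j}{j!}H^{(j)}_R .
\]
By Lemma~\ref{lem:moments}, the terms with $j\le J$ contribute $O(2^{-J})$. Since $|H^{(j)}|\le3\cdot2^j$ for every $j$, the remaining terms contribute at most $3\sum_{j>J}8^j/j!\le2^{-J}$.

(b) Fix separated $\theta,\theta'$. Since $g$ has mean zero, the measure $p_0(1+g_R)(1+g_{R'})$ has mass $Z=1+\dotp{g_R}{g_{R'}}$. Let $\pi$ be its normalization, and let $W=Y_\theta-Y_{\theta'}$. Removing the two indicators gives
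\[
|\dotp{\Phi^\lambda_\theta}{\Phi^\lambda_{\theta'}}|\le Z\,|\E_\pi e^{\mathrm i\lambda W}|+O(4^{-n}).
\]
By Proposition~\ref{prop:marginal}, $\pi$ satisfies the hypothesis of Fact~\ref{fct:slc}, and its density is $(1+o(1))p_0$. The function $W=(\zeta f_R-\zeta'f_{R'})/A$ is $(6/A)$-Lipschitz. By Lemma~\ref{lem:sep}, $\pi(W\le t)\in[0.1,0.9]$ whenever $|t|\le1/2$. The isoperimetric inequality in Fact~\ref{fct:slc} now gives
\[
\pi(t<W\le t')\ge c_1A(t'-t)\qquad\text{for }-1/2\le t<t'\le1/2,
\]
with an absolute constant $c_1>0$. In other words, the law of $W$ is a mixture that gives weight $c_1A$ to the uniform distribution on $[-1/2,1/2]$. The characteristic function of that component has modulus at most $2/|\lambda|\le1/2$. Hence $|\E_\pi e^{\mathrm i\lambda W}|\le1-c_1A/2$.

Now let $\theta,\theta'$ be random. Lemma~\ref{lem:moments} with $j=0$ shows that $Z-1$ has $L_2$-norm $O(2^{-J})$. Pairs that are not separated have probability at most $2e^{-n/8}$, and all the inner products are $O(1)$. By~\eqref{eq:four},
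$\op{\Phi^\lambda}^2\le1-c_1A/2+O(2^{-J})$. The claim follows because $2^{-J}=o(A)$.

(c) This is where the random scale $\zeta$ is used. Apply the second expression in~\eqref{eq:four} and average over $\zeta$ first. Using also the rotation invariance of $p_0$, we get
\begin{equation}\label{eq:decay}
\op{\Phi^\lambda}^4\le O(1)\E_{\bx,\bx'\sim p_0}\Big[\one_\G(\bx')\min\Big\{1,\frac{2A}{\iota|\lambda|\,|f(\bx)-f(\bx')|}\Big\}\Big].
\end{equation}
The density $p_0$ is even and log-concave, so it is non-increasing along rays from the origin. Since $f$ is homogeneous, a change of variables gives $p_0(f\le t)\ge(1+\kappa/t)^{-d_0}p_0(f\le t+\kappa)$ for $t,\kappa>0$. Thus $p_0(t<f\le t+\kappa)\le d_0\kappa/t$.

For $\bx'\in\G$ we have $f(\bx')\ge1/2$. So the event $|f(\bx)-f(\bx')|<|\lambda|^{-1/2}$ has probability $O(d_0|\lambda|^{-1/2})$. Outside this event, the minimum in~\eqref{eq:decay} is at most $4^n|\lambda|^{-1/2}$. Hence $\op{\Phi^\lambda}^4=O(4^n|\lambda|^{-1/2})\le|\lambda|^{-1/4}$.
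\end{proof}

\subsection{Proof of Theorem~\ref{thm:sq}}

We first show that every query has an answer that is valid for almost all secrets.

\begin{lemma}\label{lem:query}
For every Borel function $q:\R^{Bd_0}\times\R\to[-1,1]$ there is a real number $\bar q$ such that
\[
\E_{\boldsymbol\theta}\Big[\big(\E_{\bx\sim\D_{\boldsymbol\theta}}[q(\bx,F_{\boldsymbol\theta}(\bx))]-\bar q\big)^2\Big]\le2^{-J}.
\]
\end{lemma}

\begin{proof}
Let $Y=\sum_iY_{\theta_i}(\bx_i)$. Then $F_{\boldsymbol\theta}=(\sum_i\bar f(\bx_i)+AY)/B$. Since $\bar f$ does not depend on the secret, we may regard $q$ as a function of $(\bx,Y)$. Let $\mathcal E$ be the event that $\bx_i\in\G_{R_i}$ for all $i$. It fails with probability at most $2B4^{-n}$ under $\D_{\boldsymbol\theta}$, and $|Y|\le2B$ on $\mathcal E$. We may therefore restrict the second argument of $q$ to $[-3B,3B)$ and view it as a point of the circle $\R/6B\Z$.

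For $\lambda\in\frac\pi{3B}\Z$, let $q_\lambda(\bx)$ be the corresponding Fourier coefficient of $q(\bx,\cdot)$, so that $|q_\lambda|\le1$. All sums below run over these frequencies. Define
\[
\bar q=\sum_{|\lambda|\le4}\widehat\mu(\lambda)^B\E_{\bx\sim p_0^B}[q_\lambda(\bx)],\qquad
\Delta_q(\boldsymbol\theta)=\E_{\D_{\boldsymbol\theta}}[\one_{\mathcal E}\,q(\bx,Y)]-\bar q .
\]
The number $\bar q$ is real, because the terms $\pm\lambda$ are conjugate. It suffices to prove that
\begin{equation}\label{eq:delta}
\|\Delta_q\|_{L_2(\boldsymbol\theta)}=O(B^22^{-J}).
\end{equation}

Suppose first that only finitely many $q_\lambda$ are nonzero and that $q(\bx,Y)=\sum_\lambda q_\lambda(\bx)e^{\mathrm i\lambda Y}$ everywhere. Then
\[
\E_{\D_{\boldsymbol\theta}}[\one_{\mathcal E}\,q(\bx,Y)]
=\sum_\lambda\E_{\bx\sim p_0^B}\Big[q_\lambda(\bx)\prod_{i=1}^B\Phi^\lambda_{\theta_i}(\bx_i)\Big].
\]
Consequently,
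\[
\|\Delta_q\|_{L_2(\boldsymbol\theta)}\le\sum_{|\lambda|\le4}\op{(\Phi^\lambda)^{\otimes B}-\widehat\mu(\lambda)^B}+\sum_{|\lambda|>4}\op{\Phi^\lambda}^B .
\]
The first sum has $O(B)$ terms. Replace the $B$ factors one at a time, using Lemma~\ref{lem:freq}(a) and $|\widehat\mu|\le1$. This bounds each term by $O(B2^{-J})(1+O(2^{-J}))^B=O(B2^{-J})$. By parts (b) and (c), and since $AB=\Theta(n^6)$, the second sum is at most
\[
O(B2^{10n})\,e^{-\Omega(n^6)}+\sum_{|\lambda|\ge2^{10n}}|\lambda|^{-B/16}\le2^{-n}.
\]
This proves~\eqref{eq:delta} for such $q$, with a constant that does not depend on $q$.

By dominated convergence, the class of $[-1,1]$-valued functions satisfying~\eqref{eq:delta} with this constant is closed under pointwise limits of sequences. It contains every continuous $q$, because the Fej\'er means of $q$ in its second argument are bounded by $1$ and converge pointwise. Hence it contains every Borel $q$.
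\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Let $n$ be the largest power of $4$ with $2n^{392}\le k$. Then $J=\Omega(k^{1/1176})$, so $k^c=o(J)$. The network $F_{\boldsymbol\theta}$ has $BNm\le k$ units and uses $Bd_0\le k$ coordinates. We make the remaining coordinates independent standard Gaussians. Lemma~\ref{lem:query} still applies, after averaging a query over those coordinates.

Property 1 follows from~\eqref{eq:hessian} and the discussion preceding it. For Property 2, the unit weight vectors in a block are $(\mathbf e_{lj},\delta R^T\bu_l)/\sqrt{1+\delta^2}$, where the $\mathbf e_{lj}$ are the standard basis vectors of $\R^{Nm}$. Different blocks are orthogonal. The Gram matrix is thus at least $I/(1+\delta^2)$, with off-diagonal entries at most $\delta^2$ in absolute value. The coefficients differ only through the factors $\zeta_i$. They sum to at most $3$, so isotropy gives $\E[F_{\boldsymbol\theta}^2]\le9$.

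The oracle answers a query $q$ with $\bar q$ whenever this is within $2^{-k^c}$ of the true expectation, and with the true expectation otherwise. Fix the randomness of the algorithm and run it with the answers $\bar q$, for at most $2^{k^c}$ queries. This determines a list of queries and a hypothesis $h$, none of which depend on $\boldsymbol\theta$. By Lemma~\ref{lem:query}, Chebyshev's inequality and a union bound, the actual run coincides with this one except with probability $2^{3k^c-J}$.

It remains to show that a fixed $h$ is rarely accurate. Call $\boldsymbol\theta$ \emph{good} if $\|h-F_{\boldsymbol\theta}\|_{L_2(\D_{\boldsymbol\theta})}\le A/(20B)$. Fix $\theta_2,\dots,\theta_B$. Suppose that two separated values $\theta_1,\theta_1'$ both give good secrets $\boldsymbol\theta,\boldsymbol\theta'$. Let $\D'$ be obtained from $\D_{\boldsymbol\theta}$ by replacing its first factor with $p_0$. Its density is at most twice that of $\D_{\boldsymbol\theta}$, and at most twice that of $\D_{\boldsymbol\theta'}$. Hence
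\[
\|F_{\boldsymbol\theta}-F_{\boldsymbol\theta'}\|_{L_2(\D')}\le\frac{2\sqrt2\,A}{20B}<\frac A{5B}.
\]
On the other hand, $F_{\boldsymbol\theta}-F_{\boldsymbol\theta'}=(A/B)(Y_{\theta_1}-Y_{\theta_1'})$. By Lemma~\ref{lem:sep}, this exceeds $A/(2B)$ in absolute value with probability at least $1/5$. Its norm is therefore at least $A/(\sqrt{20}B)$, which is a contradiction.

So no two good values of $\theta_1$ are separated, and $\boldsymbol\theta$ is good with probability at most $2e^{-n/8}$. Except with probability $2^{3k^c-J}+2e^{-n/8}\le2^{-k^c}$, the squared error of the algorithm exceeds $(A/(20B))^2=\Omega(n^{-348})$. This is larger than $10/k$.
\end{proof}

\section{Conclusions and Future Directions}

We have shown that positive one-hidden-layer ReLU networks have SQ complexity $2^{k^{\Omega(1)}}$ under isotropic log-concave marginals. The bound holds with exact labels, for non-degenerate networks, and for marginals that match the Gaussian in their low-degree moments and nearly match it in curvature. Positivity of the coefficients, together with these properties of the marginal, is therefore not enough for efficient SQ learning.

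Several questions remain. Is $\mathcal C_k^+$ learnable in polynomial time under each \emph{known} isotropic log-concave distribution, for example the uniform distribution on a solid cube? Can the lower bound be extended to all efficient algorithms under a standard cryptographic assumption? What is the correct power of $k$ in the exponent?

\appendix
\section*{Appendix}

\section{Omitted Proofs from Sections 2 and~\ref{sec:construction}}\label{app:construction}

\begin{proof}[Proof of Fact~\ref{fct:design}]
When $n$ is a power of $4$, there are $n/2+1$ orthonormal bases of $\R^n$ such that vectors from different bases have inner product $\pm n^{-1/2}$~\cite{CCKS97}. Take all their vectors together with the negatives. This gives $N=n(n+2)$ vectors, and the claims about their sum and about the second powers are immediate.

For the fourth powers, let $\mathbf T=\frac1N\sum_l\bu_l^{\otimes4}$, and let $\mathbf T_0$ be the average of $\bu^{\otimes4}$ over the unit sphere. Every unit $\bu$ satisfies $\dotp{\bu^{\otimes4}}{\mathbf T_0}=3/(n(n+2))$. Hence $\dotp{\mathbf T}{\mathbf T_0}=\|\mathbf T_0\|^2=3/N$. Each $\bu_l$ has inner product $\pm1$ with two of our vectors, $\pm n^{-1/2}$ with $n^2$ of them, and $0$ with the rest. So $\|\mathbf T\|^2=3/N$ as well. Thus $\mathbf T=\mathbf T_0$, which is rotation invariant.
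\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:K}]
Let $\rho_0=1-n^{-2}$. By Fact~\ref{fct:cheb}, every polynomial $p$ of degree at most $n$ satisfies $|p(1)|\le e^2\max_{[-\rho_0,\rho_0]}|p|$. By the Hahn--Banach and Riesz representation theorems, there is a signed measure $\varkappa$ on $[-\rho_0,\rho_0]$, of total variation at most $e^2$, with $\int\rho^j\,d\varkappa(\rho)=1$ for $0\le j\le n$. Define $K=\int U_\rho\,d\varkappa(\rho)$. Property (K1) follows from the choice of $\varkappa$, and (K5) holds for each $U_\rho$.

Write $\sigma_\rho=\sqrt{1-\rho^2}$, which is at least $1/n$ on the support of $\varkappa$. Differentiating the Gaussian kernel gives
\[
\partial_\bv^iU_\rho b(\bz)=(\rho/\sigma_\rho)^i\E\big[b(\rho\bz+\sigma_\rho\bz')\,\mathrm{He}_i(\dotp{\bv}{\bz'})\big],
\]
where $\mathrm{He}_i$ is the monic Hermite polynomial. This proves smoothness and (K2). The variable $\dotp{\bv_l}{\rho\bz+\sigma_\rho\bz'}$ has density at most $n$, which proves (K4).

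For (K3), fix $\bz$, $\rho$ and $\rho'$. Let $\bz_1=\rho\bz+\sigma_\rho\bz'$ and $\bz_2=\rho'\bz_1+\sigma_{\rho'}\bz''$, where $\bz',\bz''$ are independent standard Gaussians. Then
\[
U_\rho[\cos\dotp{\bw}{\cdot}\,U_{\rho'}b](\bz)=\E[\cos\dotp{\bw}{\bz_1}\,b(\bz_2)].
\]
Given $\bz_2$, the vector $\bz_1$ is Gaussian with covariance $vI$, where $1/v=\sigma_\rho^{-2}+\rho'^2\sigma_{\rho'}^{-2}\le2n^2$. Hence $|\E[\cos\dotp{\bw}{\bz_1}\mid\bz_2]|\le e^{-v\|\bw\|^2/2}\le e^{-n^2/4}$. Integrating over $\rho$ and $\rho'$ completes the proof.
\end{proof}

\section{Omitted Proofs from Section~\ref{sec:sq}}\label{app:sq}

\begin{proof}[Proof of Lemma~\ref{lem:subspace}]
Let $E$ be the subspace. For orthogonal matrices $R,R'$, let $P_1,P_2$ be the projections onto $R^TE$ and $R'^TE$, and let $\alpha=\|P_1P_2\|\le1$. Fix $\ba$. The degree-$j$ Hermite coefficient tensors of $H_R(\ba,\cdot)$ and $H_{R'}(\ba,\cdot)$ are fixed by $P_1^{\otimes j}$ and $P_2^{\otimes j}$, respectively. Their inner product is therefore at most $\alpha^j$ times the product of their norms in absolute value. They vanish for $j\le n$. Summing over $j$ and averaging over $\ba$ gives
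\[
|\dotp{H_R}{H_{R'}}|\le\alpha^{n+1}\|H\|_2^2 .
\]
Take a $1/4$-net of the unit sphere of $E$ of size at most $9^{\dim E}$. Then $\alpha$ is at most twice the maximum of $|\dotp{R^T\bv}{R'^T\bv'}|$ over points $\bv,\bv'$ of the net. For independent Haar random $R,R'$, each of these quantities exceeds $1/4$ with probability at most $2e^{-n/32}$. Since $\dim E\le n^{3/4}$, we have $\alpha\le1/2$ except with probability $2^{-\Omega(n)}$. Thus $\E|\dotp{H_R}{H_{R'}}|^2\le2^{-\Omega(n)}\|H\|_2^4$, and the lemma follows from~\eqref{eq:four}.
\end{proof}

\end{document}
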